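\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rup}{\overline{R}}
\newcommand{\Pup}{\overline{P}}
\newcommand{\Qup}{\overline{Q}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\CP}{\operatorname{CP}}
\newcommand{\PF}{\operatorname{PF}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}

\title{Which Imprecise Probabilities Are Strictly Frequentist?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
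\maketitle

\begin{abstract}
On a finite possibility space, every coherent upper prevision is the upper limit of the sample averages along some sequence of outcomes. What happens on an infinite space? We show that, on any space, the upper previsions which arise in this way are exactly the upper limits of sequences of discrete probabilities. Moreover, the outcomes can be chosen so that countably many prescribed selection rules all yield the same upper prevision. When each single outcome has upper probability zero, we characterize the existence of a sequence by four axioms which refer only to gambles and their prices. Finally, we prove that no axioms of this logical form can cover the general case: already on a countable space, the existence of a sequence is a complete $\boldsymbol{\Sigma}^1_2$ property.
\end{abstract}

\section{Introduction}

\hfill\begin{minipage}{0.5\textwidth}
\footnotesize\emph{First the collective, then the probability.}\\
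\hspace*{\fill}--- Richard von Mises \citeyearpar{mises}
\end{minipage}
\medskip

A coherent upper prevision is usually read as a list of prices which a decision maker attaches to uncertain losses. \citet{fdw} give it a second reading. Any sequence of outcomes, however unstable its relative frequencies, determines a coherent upper prevision: the price of a gamble is the upper limit of its sample averages. Their main theorem is the converse for a \emph{finite} possibility space, where every coherent upper prevision comes from a sequence. They leave open what the right statement is for infinite spaces. They also note that their theorem is incomparable with that of \citet{pf}, which treats only upper probabilities, but makes them invariant under selection rules.

Finiteness is an essential hypothesis. We will see that on the natural numbers neither the limit along a free ultrafilter nor the upper envelope of the Banach limits comes from a sequence. Even the average of two upper previsions which do come from sequences may fail to do so. On infinite spaces, then, a strict frequentist is committed to more than coherence. Our aim is to determine what this commitment is.

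We give three answers. Theorem~\ref{thm:main} is a necessary and sufficient condition which holds on every possibility space, for all bounded gambles at once, and along any countable family of selection rules. It contains both of the theorems just mentioned. Its condition asks for a representation, and one would like to replace it by axioms about prices. Theorem~\ref{thm:diffuse} does so for the diffuse upper previsions, which have no counterpart on finite spaces. Theorem~\ref{thm:hard} shows that, in a precise sense, this cannot be done in general.

\subsection{Upper Previsions --- The Subjectivist Side}

Let $\Omega$ be a non-empty set and $L^\infty$ the space of \emph{gambles}, that is, bounded functions $\Omega\to\R$. We write $\chi_A$ for the indicator of $A$, and $\N=\{1,2,\dots\}$. Following \citet{walley}, we call $\Rup\colon L^\infty\to\R$ a \emph{coherent upper prevision} if it is subadditive, positively homogeneous, and satisfies $\Rup(X)\le\sup X$. It is then monotone, $1$-Lipschitz for the supremum norm, and satisfies $\Rup(X+c)=\Rup(X)+c$ for constants $c$. We put $\Pup(A)=\Rup(\chi_A)$.

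The linear coherent previsions form a weak* compact set $\PF(\Omega)$. Every $\Rup$ is the pointwise maximum of its \emph{credal set} $\{E\in\PF(\Omega):E\le\Rup\}$. A \emph{discrete probability} is a linear prevision of the form $\mu(X)=\sum_\omega\mu(\omega)X(\omega)$. It is \emph{simple} if its support is finite and its weights are rational. We use the norm $\|\mu-\nu\|=\sum_\omega|\mu(\omega)-\nu(\omega)|$, for which the simple probabilities are dense among the discrete ones.

\subsection{Sequences and Selection Rules --- The Frequentist Side}

For $x\colon\N\to\Omega$, write $\delta_\omega$ for the point mass at $\omega$ and put
\[
r^x(n)=\frac1n\sum_{t=1}^n\delta_{x_t},\qquad
\Rup_x(X)=\limsup_{n\to\infty}r^x(n)(X).
\]
Let $\CP(r^x)$ be the set of weak* cluster points of $r^x$ in $\PF(\Omega)$.

\begin{definition}
A coherent upper prevision $\Rup$ is \emph{frequentist} if $\Rup=\Rup_x$ on all of $L^\infty$ for some $x\colon\N\to\Omega$.
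\end{definition}

A \emph{selection rule} is a map $S$ from finite words over $\Omega$ to $\{0,1\}$. It selects time $t$ if $S(x_1,\dots,x_{t-1})=1$. Given a family $\Scal$ of rules, the \emph{$\Scal$-subsequences} of $x$ are $x$ itself and the infinite subsequences selected by members of $\Scal$.

\section{From Discrete Probabilities to Collectives}

\begin{theorem}\label{thm:main}
Let $\Omega$ be any non-empty set and $\Rup$ a coherent upper prevision on $L^\infty$. The following are equivalent.
\begin{enumerate}[label=(\alph*),nosep]
\item $\Rup$ is frequentist.
\item For every countable family $\Scal$ of selection rules there is a sequence $x$ such that $\Rup_{x'}=\Rup$ for every $\Scal$-subsequence $x'$ of $x$.
\item There are discrete probabilities $\mu_n$ with $\Rup(X)=\limsup_n\mu_n(X)$ for all $X\in L^\infty$.
\end{enumerate}
\end{theorem}

Thus randomness in the sense of von Mises excludes no upper prevision which a sequence can produce at all. Nor does the class depend on our use of arithmetic means, since (c) allows arbitrary weights. Both facts follow from a stronger statement: all the selected subsequences can be made to follow one prescribed trajectory, each in its own time.

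\begin{theorem}\label{thm:track}
Let $p_1,p_2,\dots$ be discrete probabilities with $\|p_{l+1}-p_l\|\to0$. There is a non-decreasing surjection $\tau\colon\N\to\N$ with the following property. For every countable family $\Scal$ of selection rules, there is a sequence $x$ all of whose $\Scal$-subsequences $x'$ satisfy
\[
\lim_{N\to\infty}\|r^{x'}(N)-p_{\tau(N)}\|=0.
\]
\end{theorem}

Appendix~\ref{app:track} gives a deterministic construction of $x$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (b) implies (a), and (a) implies (c) with $\mu_n=r^x(n)$. Assume (c). List the probabilities $(1-i/n)\mu_n+(i/n)\mu_{n+1}$, $0\le i<n$, in the lexicographic order of $(n,i)$. The resulting sequence $(p_l)$ has steps tending to zero, and $\limsup_lp_l(X)=\limsup_n\mu_n(X)$ for every gamble $X$. Theorem~\ref{thm:track} now gives (b).
\end{proof}

The next two corollaries are proved in Appendix~\ref{app:cor}. Here $\mathfrak c$ is the cardinality of the continuum, so their cardinality hypotheses hold in particular for all metrizable compact sets.

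\begin{corollary}\label{cor:cluster}
Let $C\subseteq\PF(\Omega)$ have fewer than $2^{\mathfrak c}$ elements. Then $C=\CP(r^x)$ for some $x$ if and only if $C$ is a non-empty, norm compact, connected set of discrete probabilities. In that case, given a countable family $\Scal$, one can arrange that $\CP(r^{x'})=C$ for every $\Scal$-subsequence $x'$.
\end{corollary}

\begin{corollary}\label{cor:classes}
Let $\Rup$ be a coherent upper prevision.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\Rup$ is a supremum of discrete probabilities, it is frequentist if and only if $\Pup(\Omega\setminus\Omega_0)=0$ for some countable $\Omega_0$.
\item If its credal set has fewer than $2^{\mathfrak c}$ elements, $\Rup$ is frequentist if and only if this set is a norm compact set of discrete probabilities.
\item On any prescribed countable set of gambles, $\Rup$ agrees with a frequentist upper prevision.
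\end{enumerate}
\end{corollary}

For finite $\Omega$, part (i) applies to every coherent upper prevision. Together with Theorem~\ref{thm:main}(b), it gives the theorems of \citet{fdw} and \citet{pf} with a single sequence. By (ii), a linear prevision is frequentist exactly when it is discrete. By (iii), countably many prices never refute the existence of a sequence.

\section{Diffuse Upper Previsions}

Call $\Rup$ \emph{diffuse} if $\Pup(\{\omega\})=0$ for every $\omega$. Any sequence without repetitions induces a diffuse upper prevision. Its credal set contains no discrete probability, so the $\mu_n$ of Theorem~\ref{thm:main}(c) cannot be taken from there. How can their existence be recognized from the prices alone?

\subsection{The Axioms --- Informally}

Along a sequence with diffuse $\Rup_x$, a gamble with finite support has a passing effect: its average reaches a peak and then returns to zero. If we add such gambles whose effects are far apart in time, the price of the sum is the upper limit of the peaks. Now suppose that a decision maker must take one gamble from each of an endless succession of infinite menus. She can always choose an item whose effect begins after the earlier ones have faded. She can therefore keep the total price from exceeding the prices of the menus, and she can also keep it from falling below them. These are two of our axioms. The other two are a measurability condition and a strengthening of convexity.

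\subsection{The Axioms --- Formally}

\begin{definition}
A \emph{piece} is a finitely supported gamble with values in $[0,1]$. A \emph{menu} is a sequence $\mathbf y=(y_j)$ of pieces with pairwise disjoint supports. Its \emph{price} is
\[
\lambda(\mathbf y)=\inf\Big\{\Rup\Big(\sum_{j\in J}y_j\Big):J\subseteq\N\text{ infinite}\Big\}.
\]
A \emph{menu tree} assigns a menu $(y_{s1},y_{s2},\dots)$ to every finite, possibly empty, word $s$ over $\N$. A branch $b\in\N^\N$ yields the gamble $Y_b=\sup_iy_{b|i}$, where $b|i=(b_1,\dots,b_i)$.
\end{definition}

For $\Omega_0\subseteq\Omega$ we give $[0,1]^{\Omega_0}$ the product topology and regard its elements as gambles which vanish outside $\Omega_0$.

\begin{theorem}\label{thm:diffuse}
A diffuse coherent upper prevision is frequentist if and only if it satisfies the following, for all $c\in\R$.
\begin{enumerate}[label=\textbf{FR\arabic*.},nosep,leftmargin=3.5em]
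\item There is a countable $\Omega_0$ such that $\Pup(\Omega\setminus\Omega_0)=0$ and $\Rup$ is Borel on $[0,1]^{\Omega_0}$.
\item If $\Rup\le c$ on a compact set $K\subseteq[0,1]^{\Omega_0}$, then $\Rup\le c$ on the closed convex hull of $K$.
\item If all menus of a menu tree have price at most $c$, then $\Rup(Y_b)\le c$ for some branch $b$.
\item If all menus of a menu tree have price at least $c$, then $\Rup(Y_b)\ge c$ for some branch $b$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:diffuse}. It recovers from the axioms first the peaks, then a time scale, and lastly the probabilities $\mu_n$.

\begin{example}\label{ex:Q}
On $\N^2$ let
\[
\Qup(X)=\limsup_{k\to\infty}\,\sup_jX(k,j).
\]
At stage $k$, offer the indicators of the points of the column $\{k\}\times\N$. Every menu has price $0$ and every branch has $\Qup(Y_b)=1$, so FR3 fails. For $X\mapsto\sup_k\limsup_jX(k,j)$, the same tree has menus of price $1$ and branches of price $0$, so FR4 fails.
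\end{example}

\begin{example}
The upper envelope of the Banach limits, $X\mapsto\lim_L\sup_n\frac1L\sum_{i=1}^LX(n+i)$, violates FR3: at stage $k$, offer disjoint intervals of length $k$. So does
\[
X\mapsto\tfrac12\limsup_nX(2n)+\tfrac12\limsup_nX(2n+1).
\]
Here we offer at stage $k$ the points $k,k+2,k+4,\dots$. The menus have price $1/2$ and the branches have price $1$. Hence the frequentist upper previsions on $\N$ do not form a convex set.
\end{example}

\section{The Limits of Axiomatization}

We now have intrinsic criteria for suprema of discrete probabilities and for diffuse upper previsions. One might hope to combine them. However, the maximum of one upper prevision of each kind already presents the full difficulty of the problem.

Let $\mathrm{Tr}$ be the Polish space of trees on $\{0,1\}\times\N$. Such a tree is a set of pairs $(s,z)$ of words of equal length, over $\{0,1\}$ and $\N$ respectively, which is closed under initial segments. Its projection is
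\[
p[T]=\{y\in\{0,1\}^\N:\exists z\in\N^\N\ \forall i\ (y|i,z|i)\in T\}.
\]
Recall that $\boldsymbol\Sigma^1_2$ sets are defined by ``$\exists u\,\forall v$'' followed by a Borel condition, with $u,v$ ranging over standard Borel spaces. Their complements are the $\boldsymbol\Pi^1_2$ sets. For countable $\Omega$, we regard $L^\infty$ as a Borel subset of $\R^\Omega$.

\begin{theorem}\label{thm:hard}
On a countably infinite $\Omega$ there are coherent upper previsions $\Rup_T$, $T\in\mathrm{Tr}$, such that $(T,X)\mapsto\Rup_T(X)$ is Borel and
\[
\Rup_T\text{ is frequentist}\iff p[T]\ne\{0,1\}^\N .
\]
Each $\Rup_T$ is the maximum of a supremum of simple probabilities and one fixed diffuse upper prevision. The set of $T$ for which $\Rup_T$ is frequentist is $\boldsymbol\Sigma^1_2$-complete.
\end{theorem}

The proof is in Appendix~\ref{app:hard}. To draw the consequence, define an \emph{$\forall\exists$-axiom} to be a condition on $\Rup$ of the form
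\[
\forall u\ \exists v:\quad\Big(u,v,\big(\Rup(X_i(u,v))\big)_{i\in\N}\Big)\in\mathcal B,
\]
where $u,v$ range over standard Borel spaces, the $X_i$ are Borel maps into $L^\infty$, and $\mathcal B$ is Borel. Coherence, comonotone additivity and continuity along monotone sequences have this form. So do FR2--FR4. In FR2, $u$ consists of $c$, $K$ and a point of the hull with price above $c$, and $v$ is a point of $K$ with price above $c$. In FR3, $u$ consists of $c$, the tree, and countably many sets $J$ witnessing the bounds on the menu prices, and $v$ is a branch. In FR4, $v$ is either a branch or a witness that some menu has price below $c$.

\begin{corollary}
On a countably infinite $\Omega$, no countable list of $\forall\exists$-axioms characterizes the frequentist upper previsions among the Borel coherent upper previsions.
\end{corollary}

\begin{proof}
The set of $T$ for which $\Rup_T$ satisfies such a list is a countable intersection of $\boldsymbol\Pi^1_2$ sets, hence $\boldsymbol\Pi^1_2$. A $\boldsymbol\Sigma^1_2$-complete set is not $\boldsymbol\Pi^1_2$, since the projective hierarchy is proper \citep[Section 37]{kechris}.
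\end{proof}

Condition (c) of Theorem~\ref{thm:main} has the form $\exists\forall$. It therefore has the least projective complexity that a general criterion can have.

\section{Related Work}

The closest results are the two which we extend. For finite $\Omega$, \citet{fdw} realize every coherent upper prevision, and every rectifiable closed curve as a set of cluster points, without selection rules. Earlier, \citet[Theorem 4.2]{wf} realized upper probabilities, and \citet[Theorem 2.2]{pf} did so invariantly under countably many selection rules. For arbitrary $\Omega$, \citet[Theorem 4.2]{ivanenko} obtains every non-empty closed subset of $\PF(\Omega)$ by allowing nets of samples. Our results describe what remains possible with a sequence.

Cluster sets of empirical distributions have a longer history in number theory. That every continuum in a finite simplex occurs goes back to \citet{volkmann}, and \citet{winkler} treats compact metric spaces with continuous test functions. The chaining argument in Corollary~\ref{cor:cluster} belongs to this tradition. Recently, \citet{leonettiB} characterized the functions obtained from the upper densities of visits to shrinking balls. These results do not prescribe the averages of all bounded functions on an infinite space. In Theorem~\ref{thm:track}, the device of sorting times according to the rules which select them is taken from the constructions of collectives by Wald and \citet{ville}. We combine it with a target which moves with the number of selections.

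The null sets of diffuse upper previsions satisfying (c) are known as matrix summability ideals \citep{ft,leonettiA}. \citet{kl} characterize the related generalized density ideals through unions of well separated finite sets, a condition akin to FR3. They start from a lower semicontinuous submeasure and ask about its null sets. In Theorem~\ref{thm:diffuse} no such submeasure is given, and every price must be reproduced exactly. Our use of trees and games is inspired by \citet{todorcevic} and \citet{os}.

Completeness at the second projective level is known for the Schur property of Banach spaces \citep{kurka} and for tallness of $F_\sigma$ ideals \citep{gh}. The idea of letting a sparse set bound the witnesses for an analytic statement is familiar from that literature. Our proof needs a version for probability measures, and an upper prevision which does not depend on the solution being sought. For a similar use of Mazur's lemma on compact families of sets, see \citet[Lemma 3.1]{leonettiA}.

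\section{Conclusion}

On finite spaces, coherence is all that strict frequentism requires. On general spaces, the exact requirement is to be an upper limit of discrete probabilities, and invariance under countably many selection rules adds nothing to it. For diffuse upper previsions the requirement can be expressed by four axioms, whereas in general it cannot be expressed by $\forall\exists$-axioms. We have not located the boundary between these two situations. A natural next case consists of the upper previsions whose credal sets have uniformly tight discrete parts.

\appendix

\section{Existence of Collectives with a Prespecified Trajectory}\label{app:track}

\subsection{Logic of the Construction}

Different rules will have made different numbers of selections, and so they ask for different targets $p_l$. At each time we serve the selecting rule which is furthest behind. A rule can be overruled by others which lag far behind it, but this happens rarely, because each such occasion advances one of them.

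\subsection{Proof of Theorem~\ref{thm:track}}

After changing $p_l$ by at most $1/l$ in norm, we may assume that it is simple. Choose a word $w_l$, of length $d_l$, whose relative frequencies are $p_l$. Put $M_1=1$ and, for $l\ge2$,
\[
b_l=lM_{l-1}+2^l(d_{l-1}+d_l),\qquad M_l=lb_l .
\]
Let $\tau(N)=l$ for $M_l\le N<M_{l+1}$. Add to $\Scal$ the rule $S_1$ which selects every time, and enumerate the rules as $S_1,S_2,\dots$, with repetitions if necessary.

Suppose that $x_1,\dots,x_{t-1}$ are defined. They determine the set $A_t$ of indices $j$ such that $S_j$ selects $t$, and the number $N_j(t)$ of times up to and including $t$ which $S_j$ selects. Define the \emph{level} of $t$ as
\[
\ell_t=\min_{j\in A_t}\max\{j,\tau(N_j(t))\},
\]
and its \emph{type} as the pair $(\ell_t,A_t\cap[1,\ell_t])$. If $t$ is the $m$th time of its type, let $x_t$ be the $m$th letter of the periodic word $w_{\ell_t}w_{\ell_t}\cdots$.

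Let $S_j$ select an infinite subsequence $x'$, and let $N$ be so large that $l=\tau(N)>j$. Let $Q$ consist of the first $N$ times selected by $S_j$. Every time in $Q$ has level at most $l$. A time $t$ of level at most $l-2$ is selected by some $S_i$ with $i\le l-2$ and $N_i(t)<M_{l-1}$. Hence there are at most $lM_{l-1}$ such times.

The other times in $Q$ have level $l-1$ or $l$. As $j\le l-1$, their types record that $S_j$ selects them. So $Q$ contains, with each of them, all earlier times of the same type. The outcomes of any one such type thus form complete copies of $w_{l-1}$ or of $w_l$, followed by at most one incomplete copy. Each of the two levels has at most $2^l$ types. Altogether, all but at most $b_l$ of the $N$ outcomes can be grouped into complete copies of $w_{l-1}$ and $w_l$. Since $N\ge lb_l$,
\[
\|r^{x'}(N)-p_l\|\le\|p_{l-1}-p_l\|+2/l,
\]
which tends to zero. \qed

\subsection{Proofs of the Corollaries}\label{app:cor}

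A set of linear previsions is \emph{tight} if for each $\eps>0$ there is a finite set to which all its members give probability at least $1-\eps$. Its members are then discrete and its norm closure is compact. On a norm compact set, the norm and weak* topologies coincide.

\begin{lemma}\label{lem:tight}
If $\CP(r^x)$ has fewer than $2^{\mathfrak c}$ elements, then $\{r^x(n):n\in\N\}$ is tight.
\end{lemma}

\begin{proof}
Suppose it is not tight. Since each $r^x(n)$ has finite support, there are $\eps>0$, a subsequence $(\rho_j)$ of $r^x$ and disjoint finite sets $G_j$ with $\rho_j(G_j)>\eps$. Rosenthal's lemma \citep[Chapter VII]{diestel} says that, for any probabilities $\rho_j$ and disjoint sets $G_j$, we may pass to a subsequence along which $\rho_j(\bigcup_{i\ne j}G_i)<\eps/2$. The limit of $(\rho_j)$ along a free ultrafilter $\mathcal U$ belongs to $\CP(r^x)$. It gives $\bigcup_{j\in J}G_j$ probability at least $\eps$ if $J\in\mathcal U$, and at most $\eps/2$ otherwise. So the $2^{\mathfrak c}$ free ultrafilters on $\N$ give distinct cluster points.
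\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cluster}]
In a compact metric space, a sequence whose steps tend to zero has a non-empty compact connected set of cluster points \citep{aa}. As $\|r^x(n+1)-r^x(n)\|\le2/n$, necessity follows from Lemma~\ref{lem:tight}.

Conversely, fix $p\in C$. By compactness and connectedness, for each $m$ there is a finite chain in $C$ from $p$ to $p$ which has steps shorter than $1/m$ and passes within $1/m$ of every point of $C$. The concatenation of these chains has cluster set $C$. Apply Theorem~\ref{thm:track} to it.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:classes}]
(i) For necessity, let $\Omega_0$ be the range of $x$. Conversely, the probabilities whose supremum is $\Rup$ lie in the separable space $\ell^1(\Omega_0)$. List a countable dense subset of them, repeating each member infinitely often. This gives Theorem~\ref{thm:main}(c).

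(ii) If $\Rup=\Rup_x$, the credal set contains $\CP(r^x)$. By Lemma~\ref{lem:tight}, for every $\eps>0$ there is a finite $F$ with $\Pup(\Omega\setminus F)\le\eps$. The credal set is thus tight, and it is norm closed. Conversely, a norm compact set of discrete probabilities is separable and hence carried by a countable set, so (i) applies.

(iii) Let the gambles be $X_1,X_2,\dots$, and choose $E_i$ in the credal set with $E_i(X_i)=\Rup(X_i)$. By separation, $(E_i(X_1),\dots,E_i(X_k))$ lies in the closed convex hull of the range of $(X_1,\dots,X_k)$. So some simple probability $\mu_{k,i}$ is within $1/k$ of $E_i$ on $X_1,\dots,X_k$. List the $\mu_{k,i}$ with $i\le k$ and apply Theorem~\ref{thm:main} to their upper limit.
\end{proof}

\section{Proof of Theorem~\ref{thm:diffuse}}\label{app:diffuse}

\subsection{Necessity of the Axioms}

Let $\Rup=\Rup_x$ be diffuse and let $\Omega_0$ be the range of $x$. Each $r^x(n)$ is continuous and affine on $[0,1]^{\Omega_0}$, which gives FR1. A point $X$ in the closed convex hull of a compact set $K$ is the barycentre of a Borel probability $\pi$ on $K$. Fatou's lemma gives $\Rup(X)\le\int\Rup\,d\pi$, and hence FR2.

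By diffuseness, there are finite sets $F_n$ increasing to $\Omega_0$ so slowly that $r^x(n)(F_n)$ stays below $1$ and tends to $0$. Let $\mu_n$ be $r^x(n)$ conditioned on $\Omega\setminus F_n$. Then $\Rup=\limsup_n\mu_n$, each $\mu_n$ has finite support, and each point lies in only finitely many of these supports. Put $\psi(y)=\sup_n\mu_n(y)$. Given a menu, each $\mu_n$ charges finitely many of its pieces and each piece is charged by finitely many $\mu_n$. Therefore
\[
\Rup\Big(\sum_jy_j\Big)\ge\limsup_j\psi(y_j),
\]
with equality if the menu is \emph{separated}, meaning that no $\mu_n$ charges two of its pieces. Every subsequence of a menu has a separated subsequence, so $\lambda(\mathbf y)=\liminf_j\psi(y_j)$.

In a menu tree, choose $b$ recursively so that the pieces $y_{b|i}$ form a separated menu and $\psi(y_{b|i})$ is within $1/i$ of the price of the menu from which $y_{b|i}$ is taken. This is possible, since disjointness and separation exclude only finitely many items at each stage. Then $\Rup(Y_b)=\limsup_i\psi(y_{b|i})$, which proves FR3 and FR4.

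\subsection{From Axioms to Prices of Pieces}

For the rest of this appendix, let $\Rup$ be diffuse and satisfy FR1--FR4. The set $\Omega_0$ is infinite and $\Rup(X)$ depends only on the restriction of $X$ to it, so we may assume $\Omega=\Omega_0=\N$. By diffuseness, $\Rup(X)=\Rup(X')$ whenever $X(i)-X'(i)\to0$. In particular $\Rup(X)=\Rup(X^\flat)$, where $X^\flat(i)=\lfloor iX(i)\rfloor/i$.

From now on, we use only non-zero pieces $y$ with $y=y^\flat$. A finite set supports finitely many of them. We say that a statement holds for \emph{all remote pieces} if, for some $n$, it holds for all pieces supported in $(n,\infty)$. If this is not so, there is a menu of counterexamples.

\begin{lemma}\label{lem:game}
For every $c$ there is a set $\Gcal^{\le c}$ of finite sequences of pieces, containing the empty sequence and closed under initial segments, such that:
\begin{enumerate}[label=(\roman*),nosep]
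\item if $h\in\Gcal^{\le c}$, every menu of price $\le c$ contains a piece $y$ with $hy\in\Gcal^{\le c}$;
\item if all initial segments of $(y_1,y_2,\dots)$ lie in $\Gcal^{\le c}$, then $\Rup(\sup_iy_i)\le c$.
\end{enumerate}
There is likewise a set $\Gcal^{\ge c}$ with both inequalities reversed.
\end{lemma}

\begin{proof}
If no menu has price $\le c$, take only the empty sequence. Otherwise consider the game in which, in each round, I offers a menu of price $\le c$ and II picks a piece $y_i$ from it. Player II wins if $\Rup(\sup_iy_i)\le c$. Give the sets of moves the discrete topology. The map from plays to $\sup_iy_i$ is a pointwise limit of continuous maps, so the winning set is Borel by FR1. By Martin's theorem, every Borel game on an arbitrary set of moves is determined \citep[Theorem 20.5]{kechris}. A winning strategy for I would be a menu tree violating FR3. Hence II has a winning strategy.

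Build $\Gcal^{\le c}$ recursively, attaching to each member $h$ one partial play in which II follows the strategy and picks the pieces of $h$. Admit $hy$ if some offer, made after this partial play, leads the strategy to pick $y$, and attach one such continuation. Then (i) and (ii) hold. For $\Gcal^{\ge c}$ use FR4 in the same way.
\end{proof}

\begin{lemma}\label{lem:phi}
There is a function $\phi$ from pieces to $[0,1]$ such that $\lambda(\mathbf y)=\lim_j\phi(y_j)$ for every menu along which this limit exists.
\end{lemma}

\begin{proof}
Let $c<c'$. By Lemma~\ref{lem:game}(ii), the tree $\Gcal^{\le c}\cap\Gcal^{\ge c'}$ has no infinite branch, so it has a terminal node $h$. Put $U_{c,c'}=\{y:hy\in\Gcal^{\le c}\}$. By Lemma~\ref{lem:game}(i), a menu disjoint from $U_{c,c'}$ has price $>c$, and a menu contained in $U_{c,c'}$ has price $<c'$. Define
\[
\phi_m(y)=\tfrac1m\big|\{0\le i<m:y\notin U_{i/m,(i+1)/m}\}\big|.
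\]
Every menu has a submenu $\mathbf y$ along which membership in each of these $m$ sets is constant. Along it, $m\phi_m$ lies between $\lfloor m\lambda(\mathbf y)\rfloor$ and $\lceil m\lambda(\mathbf y)\rceil$, so that $|\phi_m(y_j)-\lambda(\mathbf y)|\le1/m$. Doing this for $m$ and $m'$ at once, we see that
\[
|\phi_m(y)-\phi_{m'}(y)|\le1/m+1/m'
\]
for all remote pieces. Choose $a_1<a_2<\cdots$ so that this inequality holds whenever $m\le m'$ and $\min\supp y>a_{m'}$. Set $\phi(y)=\phi_{m'}(y)$ if $a_{m'}<\min\supp y\le a_{m'+1}$, and $\phi(y)=0$ if $\min\supp y\le a_1$.

Suppose that $\phi(y_j)\to v$ along a menu $\mathbf y$. For each $m$ we have $\limsup_j|\phi_m(y_j)-v|\le1/m$. Thus every submenu has a further submenu whose price is within $2/m$ of $v$. The price of $\mathbf y$ is at most that of any submenu, so $\lambda(\mathbf y)\le v$. For infinite $J$, the number $\Rup(\sum_{j\in J}y_j)$ is at least the price of any submenu indexed within $J$, so $\lambda(\mathbf y)\ge v$.
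\end{proof}

We also put $\phi(0)=0$.

\subsection{Recovering a Time Scale}

\begin{lemma}\label{lem:scale}
There is a partition of $\N$ into consecutive finite intervals $B_0,B_1,\dots$ such that
\[
\Rup\Big(\sum_jy_j\Big)\le\limsup_j\phi(y_j)
\]
whenever, for each $j$, some whole interval $B_k$ lies after $\supp y_j$ and before $\supp y_{j+1}$.
\end{lemma}

\begin{proof}
If $h\in\Gcal^{\le c}$, then $hy\in\Gcal^{\le c}$ for all remote pieces with $\phi(y)\le c$. Otherwise, Lemma~\ref{lem:phi} would give a menu of counterexamples with price $\le c$, contrary to Lemma~\ref{lem:game}(i).

Enumerate the rationals as $c_1,c_2,\dots$. There are only finitely many sequences of disjointly supported pieces within a given finite set. We can therefore choose $0=n_0<n_1<\cdots$ so that $hy\in\Gcal^{\le c_i}$ whenever $i\le k$, the sequence $h\in\Gcal^{\le c_i}$ consists of disjointly supported pieces within $[1,n_k]$, the piece $y$ is supported beyond $n_{k+1}$, and $\phi(y)\le c_i$. Let $B_k=(n_k,n_{k+1}]$.

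Given $(y_j)$ as in the statement, take $c_i>\limsup_j\phi(y_j)$. After discarding finitely many pieces, which does not affect the price of the sum, induction shows that all initial segments lie in $\Gcal^{\le c_i}$. Hence $\Rup(\sum_jy_j)\le c_i$.
\end{proof}

Define \emph{windows} $H_k=B_k\cup\dots\cup B_{2k}$ for $k\ge1$. For $k\ge L\ge2$, put
\[
I_k^L=B_k\cup\dots\cup B_{k+L-2}\subseteq H_k .
\]
As $k$ runs through a residue class modulo $L$, consecutive sets $I_k^L$ are separated by a whole interval of the partition. So Lemma~\ref{lem:scale} applies to pieces supported in them, and it clearly remains valid if some terms are zero. For any $k_0\ge L$, every large integer lies in exactly $L-1$ of the sets $I_k^L$ with $k\ge k_0$. Subadditivity therefore gives
\begin{equation}\label{eq:avg}
\Big(1-\frac1L\Big)\Rup(X)\le\max_{0\le a<L}\ \Rup\Big(\sum_{k\ge k_0,\ k\equiv a\ (\mathrm{mod}\ L)}X\chi_{I_k^L}\Big),\qquad X\in[0,1]^\N.
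\end{equation}

\subsection{Construction of the Probabilities}

Let $D_k$ be the finite set consisting of $0$ and those pieces $z$ supported in $H_k$ which satisfy $\phi(z\chi_I)\le1/2$ for all $I\subseteq H_k$. For a probability $\nu$ on $H_k$, define its \emph{excess} as
\[
e_k(\nu)=\max_{z\in D_k}\nu(z)-\tfrac12 .
\]
Suppose that $X\in[0,1]^\N$ and $\Rup(X)<1/2$. By Lemma~\ref{lem:phi}, all remote pieces $y\le X$ have $\phi(y)\le1/2$. Hence $X^\flat\chi_{H_k}\in D_k$ for large $k$. As $X-X^\flat\le1/k$ on $H_k$, we obtain
\begin{equation}\label{eq:excess}
\nu(X)\le\tfrac12+e_k(\nu)+\tfrac1k\quad\text{for all large $k$ and all probabilities $\nu$ on $H_k$.}
\end{equation}

\begin{lemma}\label{lem:attain}
Let $X\in[0,1]^\N$ and $0<\eta\le1/4$. For infinitely many $k$ there is a probability $\nu$ on $H_k$ with $e_k(\nu)\le2\eta$ and $\nu(X)\ge\Rup(X)-2\eta$.
\end{lemma}

\begin{proof}
Put $c=\Rup(X)-\eta$ and $X'=\frac12+\eta(X-c)$. Then $X'\in[0,1]^\N$ and $\Rup(X')=\frac12+\eta^2$. Fix $L$ with $(1-1/L)\Rup(X')>1/2$.

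Suppose that there is $k_0\ge L$ such that, for every $k\ge k_0$, some $\bar z_k\in\co D_k$ dominates $X'$ on $H_k$. Let $k\ge k_0$ run through one residue class modulo $L$. The gambles $\sum_kz_k\chi_{I_k^L}$ with $z_k\in D_k$ form a compact set, on which $\Rup\le1/2$ by Lemma~\ref{lem:scale}. Its closed convex hull contains $\sum_k\bar z_k\chi_{I_k^L}$, as one sees by mixing the first finitely many $z_k$ independently. By FR2 and monotonicity, $\Rup(\sum_kX'\chi_{I_k^L})\le1/2$. This holds for every residue class, which contradicts \eqref{eq:avg}.

So, for infinitely many $k$, the restriction of $X'$ to $H_k$ lies outside the closed convex set $\co D_k-\R_+^{H_k}$. A strictly separating functional must be non-negative, and we normalize it to a probability $\nu$. Then $\max_{z\in D_k}\nu(z)<\nu(X')$, that is,
\[
e_k(\nu)<\eta(\nu(X)-c)\le2\eta .
\]
Applying \eqref{eq:excess} to the constant $(1-\eta^2)/2$ shows that $e_k(\nu)\ge-\eta^2$ for large $k$. For these $k$ we get $\nu(X)>c-\eta$.
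\end{proof}

\subsection{Completing the Proof}

It remains to choose the probabilities independently of $X$ and $\eta$. For a piece $y$, let
\[
d(y)=\inf_{k,\nu}\ \max\{1/k,\ e_k(\nu),\ \phi(y)-\nu(y)\},
\]
where $\nu$ ranges over the probabilities on $H_k$. We claim that, for $0<\eta\le1/4$, all remote pieces have $d(y)\le3\eta$. Otherwise take a menu of counterexamples. Each finite set meets only finitely many windows. After passing to a submenu, we may therefore assume that no window meets two supports, that $\phi(y_j)\to v$, and that $\phi(y_j)\le v+\eta$ for all $j$. The gamble $Y=\sum_jy_j$ has $\Rup(Y)\ge v$ by Lemma~\ref{lem:phi}. Lemma~\ref{lem:attain} gives $k\ge1/\eta$ and $\nu$ with $e_k(\nu)\le2\eta$ and $\nu(Y)\ge v-2\eta$. But $\nu(Y)=\nu(y_j)$ for some $j$, so $d(y_j)\le3\eta$. This contradiction proves the claim.

List the pieces supported in $H_1$, then those supported in $H_2$, and so on, as $y^1,y^2,\dots$. Then $\min\supp y^n\to\infty$. By the claim, there are $k_n\to\infty$ and probabilities $\mu_n$ on $H_{k_n}$ with
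\[
\limsup_ne_{k_n}(\mu_n)\le0,\qquad\limsup_n\big(\phi(y^n)-\mu_n(y^n)\big)\le0 .
\]
Let $X\in[0,1]^\N$. If $\Rup(X)<c\le2$, then \eqref{eq:excess} applied to $\frac12+\frac14(X-c)$ yields $\limsup_n\mu_n(X)\le c$. In the other direction, each non-zero $X^\flat\chi_{I_k^L}$ is some $y^n\le X$ with $n\ge k$. Hence \eqref{eq:avg}, applied to $X^\flat$, and Lemma~\ref{lem:scale} give
\[
\Big(1-\frac1L\Big)\Rup(X)\le\limsup_k\phi\big(X^\flat\chi_{I_k^L}\big)\le\limsup_n\mu_n(X)
\]
for every $L\ge2$. Thus $\Rup=\limsup_n\mu_n$ on $[0,1]^\N$, and by translation and scaling on all of $L^\infty$. By Theorem~\ref{thm:main}, $\Rup$ is frequentist. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\subsection{Logic of the Construction}

We include the upper prevision $\Qup$ of Example~\ref{ex:Q}. This will force any representing sequence to put most of its mass, at various times, on single points $(k,j)$ of one column. We then add gambles of non-positive price whose losses at these points must be offset by a small mass on binary words. The offset is possible exactly when some $y$ lies outside $p[T]$. The mass needed tends to zero as $k\to\infty$, which is why the upper prevision can be defined without knowing $y$.

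\subsection{Definition of the Upper Previsions}

Let $\Gamma$ be the set of finite binary words, and let $\Omega$ be the disjoint union of $\N^2$, $\Gamma$ and one further point $q$. We regard $\Qup$ as an upper prevision on $\Omega$. Inequalities between words over $\N$ are understood coordinatewise. Fix $T\in\mathrm{Tr}$. For a finite or infinite set $J=\{j_1<j_2<\cdots\}\subseteq\N$, put
\[
G_J=\bigcup_i\big\{s\in\{0,1\}^{j_i}:\text{no }z\le(j_1,\dots,j_i)\text{ has }(s|i,z)\in T\big\}.
\]
Whether $s\in G_J$ depends only on $J\cap[1,|s|]$ and on a finite set of nodes determined by $s$. Define the gambles
\[
W_{k,J}=\chi_{\{k\}\times J}-k\chi_{G_J}-\chi_{\{q\}},\qquad V_A=\chi_A-\chi_{\{q\}},
\]
where $k\in\N$, $J\subseteq\N$, and $A\subseteq\N^2$ is finite with at most one point in each column. Let $C_T$ be the set of simple probabilities which give all these gambles non-positive expectation. It contains $\delta_q$. Put
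\[
\Rup^{\,0}_T(X)=\sup_{\mu\in C_T}\mu(X),\qquad\Rup_T(X)=\max\{\Rup^{\,0}_T(X),\Qup(X)\}.
\]
Then $\Rup_T$ is coherent. There are countably many simple probabilities, and membership of each in $C_T$ depends on finitely many nodes. So $(T,X)\mapsto\Rup_T(X)$ is Borel. Since $\Qup$ vanishes on the gambles $W_{k,J}$ and $V_A$, we have
\begin{equation}\label{eq:desirable}
\Rup_T(W_{k,J})\le0,\qquad\Rup_T(V_A)\le0 .
\end{equation}

\subsection{From a Missing Point to a Sequence}

\begin{lemma}\label{lem:yes}
If $p[T]\ne\{0,1\}^\N$, then $\Rup_T$ is frequentist.
\end{lemma}

\begin{proof}
Choose $y\notin p[T]$ and put
\[
\nu_{k,j}=\frac{k\,\delta_{(k,j)}+\delta_{y|j}}{k+1},\qquad h_j(J)=\chi_J(j)-\chi_{G_J}(y|j)\in\{0,1\}.
\]
Each $h_j$ is continuous on the compact space $2^\N$ of subsets of $\N$. Moreover, $h_j(J)=0$ for all large $j$. This is clear for finite $J$. For infinite $J$, the words $z\le(j_1,\dots,j_i)$ with $(y|i,z)\in T$ form, as $i$ varies, a finitely branching tree without an infinite branch. By K\"onig's lemma this tree is finite, so $y|j_i\in G_J$ for all large $i$. Directly from the definitions,
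\begin{equation}\label{eq:nu}
\nu_{k,j}(W_{k',J})\le h_j(J)\ \text{ for all }k',\qquad\nu_{k,j}(V_A)\le\chi_A(k,j).
\end{equation}

We claim that $\limsup_j\nu_{k,j}(X)\le\Rup^{\,0}_T(X)$ for each $k$ and $X$. Let $c$ be smaller than the left side, so that $I=\{j:\nu_{k,j}(X)>c\}$ is infinite. By dominated convergence, the pairs $(h_j,\chi_{\{j\}})$, $j\in I$, tend weakly to zero in $C(2^\N)\oplus c_0$. By Mazur's lemma, they have convex combinations of arbitrarily small norm. So for rational $\eps>0$ there are finitely many rational convex weights $\alpha_j$, $j\in I$, with $\sum_j\alpha_jh_j\le\eps$ and $\max_j\alpha_j\le\eps$. By \eqref{eq:nu},
\[
\frac{\sum_j\alpha_j\nu_{k,j}+\eps\,\delta_q}{1+\eps}\in C_T .
\]
Hence $\Rup^{\,0}_T(X)\ge(c+\eps X(q))/(1+\eps)$, and the claim follows as $\eps\to0$.

List all the $\nu_{k,j}$, each once. The upper limit of their values at $X$ is
\[
\max\Big\{\sup_k\limsup_j\nu_{k,j}(X),\ \limsup_k\sup_j\nu_{k,j}(X)\Big\}.
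\]
The first term is at most $\Rup^{\,0}_T(X)$ and the second equals $\Qup(X)$. Interleave this list with one which contains each member of $C_T$ infinitely often. The upper limit is now $\Rup_T$, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{From a Sequence to a Missing Point}

In this subsection, assume that $\Rup_T=\Rup_x$ and write $\mu_n=r^x(n)$.

\begin{lemma}\label{lem:peak}
There is a $k$ such that $\sup_n\mu_n(\{(k,j)\})>3/4$ for infinitely many $j$.
\end{lemma}

\begin{proof}
Suppose not. We choose integers $N_1<N_2<\cdots$ and points $a_k$ in column $k$ recursively. Given $A_k=\{a_1,\dots,a_{k-1}\}$, use \eqref{eq:desirable} to choose $N_k$ with $\mu_n(V_{A_k})\le1/8$ for all $n\ge N_k$. Then choose $a_k$ outside the finite supports of the $\mu_n$ with $n<N_k$, and with $\sup_n\mu_n(\{a_k\})\le3/4$.

Let $X=\chi_{\{a_1,a_2,\dots\}}-\chi_{\{q\}}$. If $N_k\le n<N_{k+1}$, then $\mu_n$ charges no $a_i$ with $i>k$, so $\mu_n(X)\le1/8+3/4$. Thus $\Rup_T(X)\le7/8$, whereas $\Qup(X)=1$.
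\end{proof}

\begin{lemma}\label{lem:no}
We have $p[T]\ne\{0,1\}^\N$.
\end{lemma}

\begin{proof}
Take $k$ from Lemma~\ref{lem:peak}. For $j$ in an infinite set $I$, choose $\rho_j=\mu_{n(j)}$ with $\rho_j(\{(k,j)\})>3/4$. The indices $n(j)$ are necessarily distinct. Let $\tilde\rho_j$ be the image of the restriction of $\rho_j$ to $\Gamma$ under the map $s\mapsto s000\cdots$. After shrinking $I$, these measures converge weakly to a finite Borel measure $\pi$ on $\{0,1\}^\N$. Put $\eps=1/(4k)$.

Suppose that $p[T]=\{0,1\}^\N$. For a word $u$ over $\N$, let $Z_u$ be the set of those $y$ for which $T$ has a branch $(y,z)$ with $(z_1,\dots,z_{|u|})\le u$. These sets are analytic, hence $\pi$-measurable \citep[Theorem 21.10]{kechris}. For the empty word, $Z_u$ is the whole space, and each $Z_u$ is the increasing union of the $Z_{um}$, $m\in\N$. We can therefore choose $b\in\N^\N$ recursively so that the complement of $Z_{b|i}$ has measure less than $\eps$ for every $i$. The sets
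\[
U_i=\{y:\text{no }z\le b|i\text{ has }(y|i,z)\in T\}
\]
are clopen and increase with $i$. As $U_i$ is disjoint from $Z_{b|i}$, we have $\lim_{j\in I}\tilde\rho_j(U_i)=\pi(U_i)<\eps$.

Now choose $j_1<j_2<\cdots$ in $I$ so that $j_i\ge b_i$, $\tilde\rho_{j_i}(U_i)<\eps$, and $j_i$ exceeds the length of every word charged by $\rho_{j_1},\dots,\rho_{j_{i-1}}$. Let $J=\{j_1,j_2,\dots\}$. If $\rho_{j_i}$ charges a word $s\in G_J$, then $|s|=j_l$ for some $l\le i$. Since $b|l\le(j_1,\dots,j_l)$, we get $s000\cdots\in U_l\subseteq U_i$. Hence $\rho_{j_i}(G_J)<\eps$. Also $\rho_{j_i}(\{q\})<1/4$, so
\[
\rho_{j_i}(W_{k,J})>\tfrac34-k\eps-\tfrac14=\tfrac14\qquad\text{for all }i.
\]
Thus $\Rup_T(W_{k,J})\ge1/4$, which contradicts \eqref{eq:desirable}.
\end{proof}

\subsection{Completing the Proof}

Lemmas~\ref{lem:yes} and \ref{lem:no} give the equivalence in Theorem~\ref{thm:hard}. The set $\{T:p[T]\ne\{0,1\}^\N\}$ is $\boldsymbol\Sigma^1_2$ by its definition. Every $\boldsymbol\Sigma^1_2$ set $A\subseteq\{0,1\}^\N$ is the projection of a coanalytic subset of $\{0,1\}^\N\times\{0,1\}^\N$. So there is a tree $\tilde T$ on $\{0,1\}\times\{0,1\}\times\N$ with
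\[
a\in A\iff\exists y\in\{0,1\}^\N\ \forall z\in\N^\N\ \exists i:\ (a|i,y|i,z|i)\notin\tilde T .
\]
Let $T(a)$ consist of the pairs $(s,z)$, of any common length $i$, with $(a|i,s,z)\in\tilde T$. The map $a\mapsto T(a)$ is continuous, and $a\in A$ if and only if $p[T(a)]\ne\{0,1\}^\N$. This proves completeness. \qed

\end{document}
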